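# Near Misses Reveal the Goal: Anonymous Stochastic Routing on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the anonymous stochastic routing model of Erturk and Xu, an agent steers a noisy walk to a secret goal, and an adversary who sees the trajectory guesses that goal. In the networks they analyze, a delay budget $w$ buys a prediction risk of order $1/w$. We ask what the agent's *failed* approaches give away, and show that they can change this law. Fix $d\ge3$ and a noise level $\varepsilon\in(\varepsilon_c,1)$, where $\varepsilon_c=d/(2d-2)$. With high probability, the minimax risk on a random $d$-regular graph with $n$ vertices is $\Theta\big((n^\alpha/w)^{1/(1-\alpha)}\big)$ for all $n^\alpha\le w\le n$, with an explicit $\alpha\in(0,1)$. The lower bound comes from a single attack, which looks for nested near misses and needs no knowledge of the agent's strategy. At $\varepsilon=\varepsilon_c$, for $\log^9n\le w\le n^{1/40}$, a water-filling strategy on the universal cover restores the risk $\Theta(1/w)$. Hiding the goal in a disclosed block of a fixed partition loses a logarithmic factor there.

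*Keywords*: anonymity, stochastic routing, biased random walk, random regular graph, phase transition.

## 1 Introduction

An agent wants to reach a secret vertex of a network. At each step she names a neighbor, but with probability $\varepsilon$ the environment sends her to a random neighbor instead. An adversary records her trajectory and then guesses her goal. Her expected travel time is the **delay**, and his success probability is the **prediction risk**.

Erturk and Xu (2019) introduced this model. They studied complete graphs, dense random graphs, and designed networks of degree much larger than $\sqrt n$. On these networks, noise costs only an additive amount of delay, and the risk remains inversely proportional to the delay. They left the sparser networks open.

This paper starts from a question about the information in the trajectory. An agent who is repeatedly pushed away from her goal leaves a record of failed approaches. *Can an adversary exploit these near misses, however the agent disguises them, and what does the best disguise cost?*

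We answer this on random regular graphs. Above a critical noise level, the optimal trade-off for delays up to $n$ is

$$\text{prediction risk}\ \asymp\ \left(\frac{\text{least possible delay}}{\text{delay}}\right)^{1/(1-\alpha)},\tag{1}$$

where the least possible delay has order $n^\alpha$. Thus noise changes the exponent of the trade-off.

### 1.1 Why do near misses matter?

Consider a $d$-regular tree, and put

$$b=d-1,\qquad p=1-\varepsilon+\frac\varepsilon d,\qquad \lambda=\frac{1-p}{p}.$$

The agent moves closer to her goal with probability at most $p$. We have $p<1/2$ exactly when $\varepsilon>\varepsilon_c=d/(2b)$. For $\varepsilon_c<\varepsilon<1$, define

$$\alpha=\frac{\log\lambda}{\log b}\in(0,1).$$

By gambler's ruin, an approach from distance $k$ succeeds with probability at most $\lambda^{-k}$. Typical distances in a random regular graph are about $\log_bn$, which explains the scale $n^\alpha$.

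This calculation does not determine the risk. An additive cost of noise would give risk $O(1/w)$ once $w\gg n^\alpha$. Visiting decoy goals one at a time gives risk of order $n^\alpha/w$. The answer (1) lies strictly between these two in the interior of the range.

The agent does visit many vertices, but most are not plausible goals. Before she reaches her true goal, she typically comes fairly close and is pushed away, later comes closer and is pushed away again, and so on. We show that producing this pattern around $m$ vertices takes time of order $n^\alpha m^{1-\alpha}$.

### 1.2 Summary of Main Results

All results concern a random $d$-regular graph, with $d\ge3$ and $\varepsilon$ fixed, and hold with high probability.

**1. A power law at high noise** (Theorem 1). For $\varepsilon_c<\varepsilon<1$, we determine the minimax risk up to constant factors for every budget $1\le w\le n$. For example, if $d=3$, $\varepsilon=0.9$ and $w=n^{0.8}$, the risk is about $n^{-0.52}$ rather than $n^{-0.8}$.

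**2. Harnessing critical noise** (Theorem 2). For $\varepsilon=\varepsilon_c$ and $\log^9n\le w\le n^{1/40}$, the risk has order $1/w$. The strategy turns the excursions forced by the noise into decoys.

Below $\varepsilon_c$, known strategies already give the order $1/w$ for $C\log n\le w\le n$. We record this as Proposition 1 for comparison.

## 2 Model: Anonymous Stochastic Routing

**Agent.** Let $G=(V,E)$ be a connected $d$-regular graph with $n$ vertices. The agent starts at $X_0=x_0$, and her goal $D$ is uniform on $V$. At time $t$ she chooses a neighbor of $X_t$, using $D$, the past and private randomness. With probability $1-\varepsilon$ she moves there. Otherwise she moves to a uniform neighbor. Her delay is $\mathbb E(T)$, where $T=\inf\{t\ge1:X_t=D\}$.

**Adversary.** The adversary knows $G$ and the agent's strategy, observes the trajectory, and outputs $\hat D$. The **minimax prediction risk** is

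$$\mathcal Q(w)=\inf_{\text{agent}:\ \mathbb E(T)\le w}\ \ \sup_{\text{adversary}}\ \mathbb P(\hat D=D),$$

with $\mathcal Q(w)=1$ if no strategy meets the budget. Erturk and Xu stop the process at a technical horizon $K\ll n$. Since our budgets reach $n$, we remove the horizon. Our attack reads only the first $4w$ steps.

**Block strategies.** A *block strategy* fixes a partition of $V$, and its actions depend on $D$ only through the block containing $D$. If there are $k$ blocks, an adversary who is told the block has optimal success probability exactly $k/n$. In particular, the risk is at most $k/n$.

### 2.1 Notation

The positive constants $c,C$ depend only on $d$ and $\varepsilon$ and may change between occurrences. We take $n$ sufficiently large, with $dn$ even. For $U\subseteq V$, let $B_j(U)$ be the set of vertices within distance $j$ of $U$, so that $|B_j(U)|\le3b^j|U|$. Let $e(U)$ count the edges inside $U$, and put $\operatorname{ex}(U)=e(U)-|U|$. Throughout,

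$$L=\lceil\log^3n\rceil,\qquad R=\lfloor\tfrac15\log_bn\rfloor,\qquad t_0=\lceil C_0\log^2n\rceil,$$

where $C_0=C_0(d)$ is fixed in Lemma 1.

## 3 Main Results

Fix $d\ge3$, and let $G$ be a uniformly random $d$-regular graph on $n$ vertices. Each statement holds with probability tending to one, simultaneously for all $x_0$ and all $w$ in the stated range.

**Theorem 1.** *Fix $\varepsilon\in(\varepsilon_c,1)$. For $1\le w\le n$,*

$$c\min\Big\{1,\Big(\frac{n^\alpha}{w}\Big)^{1/(1-\alpha)}\Big\}\le\mathcal Q(w)\le C\min\Big\{1,\Big(\frac{n^\alpha}{w}\Big)^{1/(1-\alpha)}\Big\}.$$

*The lower bound is achieved by an attack that depends only on $G$, $\varepsilon$ and $w$.*

Block strategies attain the upper bound in Theorem 1. Above $\varepsilon_c$, more elaborate randomization therefore gains only constant factors. At the critical point it gains more.

**Theorem 2.** *Let $\varepsilon=\varepsilon_c$ and $\log^9n\le w\le n^{1/40}$.*

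*(a) We have $\frac1{2w+1}\le\mathcal Q(w)\le\frac Cw$.*

*(b) Every block strategy with delay at most $w$ has at least $cn(\log n)/w$ blocks. If its block is disclosed, its risk is thus at least $c(\log n)/w$.*

**Proposition 1.** *Fix $\varepsilon\in[0,\varepsilon_c)$. For $C\log n\le w\le n$, we have $\frac1{2w+1}\le\mathcal Q(w)\le\frac Cw$.*

## 4 Related Work

Tsitsiklis and Xu (2018) established the inverse relation between delay and risk without noise. Their bound $\mathcal Q(w)\ge1/(2w+1)$ holds on every graph and at every noise level: some time $t$ has $\mathbb P(T=t)\ge1/(2w+1)$, and the adversary guesses $X_t$. Erturk and Xu (2019) sharpened it on complete graphs, again by guessing the position at a fixed time. Our attack uses the geometry of the trajectory and gains a polynomial factor for $w\le n^{1-\Omega(1)}$. Proposition 1 uses their noisy adaptation of the segment strategy. Theorem 2 realizes, at critical noise, their suggestion of goal attempts lasting many steps.

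Without the adversary, the trajectory is the biased random walk of Azar et al. (1996), with bias $1-\varepsilon$. They showed that a controller can polynomially increase stationary probabilities on bounded-degree regular graphs. Haslegrave, Sauerwald and Sylvester (2020) studied time-dependent controllers. Olesker-Taylor, Sauerwald and Sylvester (2024) obtained linear cover time on bounded-degree regular expanders. Our covering strategy follows their idea of repeatedly steering towards the unvisited set. Bukh and Dubroff (2026) obtained cover time $n^{1+o(1)}$ on all connected bounded-degree graphs. Here we need matching upper and lower occupation bounds for every vertex set (Proposition 2).

Doron et al. (2023) proved that adversarial walks on lossless expanders accumulate entropy. Proposition 2(a) is of the same kind, with the exact exponent for our process. Our attack is related in spirit to statistical disclosure attacks (Danezis, 2003), although it uses a single trajectory.

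The graph estimates use standard exposure arguments; compare Lubetzky and Sly (2010) and Prałat and Wormald (2019). Lemma 2 is a closure argument of the type used by Shelah and Spencer (1988). The critical strategy was suggested by the re-rooting invariance of random trees (Aldous, 1991).

## 5 The Near-Miss Attack and Tree Water-Filling

We first define the attack, for $\varepsilon>\varepsilon_c$. Let $a$ be a sufficiently large integer constant, and set

$$h=\Big\lceil\frac{\log\log n}{\log(1/\alpha)}\Big\rceil,\qquad k_0=0,\qquad k_j=k_{j-1}+j+a.$$

For $0\le j<h$, let $\tau_j(v)$ be the first time $t\ge0$ with $X_t\in B_{k_j}(v)$. Put $\tau_h(v)=0$.

**Definition 1 (Near-Miss Attack).** For $0\le j\le h$, let

$$U_j=\{v:\ \tau_j(v)\le4w,\ \text{ and }\ \tau_i(v)\ge\tau_{i+1}(v)+2L\ \text{ for all } j\le i<h\}.$$

The adversary guesses a uniform element of $U_0$, or an arbitrary vertex if $U_0$ is empty.

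We next define the agent's strategy for $\varepsilon=\varepsilon_c$. Let $\mathbb T$ be the infinite $d$-regular tree, with root $o$ and a fixed ray $o=\xi_0,\xi_1,\dots$ leading to an end $\xi$. A *covering map* $\phi:\mathbb T\to G$ sends the neighbors of each vertex bijectively to the neighbors of its image. A *uniform* covering map with given $\phi(o)$ is built outwards from $o$, using independent uniform choices of these bijections. If $\phi(o)$ is the agent's position, her walk lifts uniquely to $\mathbb T$, and she can steer the lift.

Fix an integer $J>t_0$. Define a distribution $\nu$ on $\mathbb T$ as follows. Choose $s$ and $g$ independently and uniformly from $\{J,\dots,2J-1\}$. Then choose $y$ uniformly among the vertices at distance $g$ from the ray whose nearest ray vertex is $\xi_s$. Let $y^-$ be the vertex $t_0$ steps from $y$ towards $\xi$.

Put $N=C_1J^2$, where the integer $C_1$ is large enough that a simple random walk on $\mathbb Z$ started in $[0,4J]$ hits $0$ within $N$ steps with probability at least $1/2$.

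**Definition 2 (Tree Water-Filling Strategy).** In each round, the agent draws a uniform covering map $\phi$ with $\phi(o)$ at her current position. She draws $y$ from $\nu$ conditioned on $\phi(y)=D$. For $N$ steps, she steers towards $y$ until it is reached and towards $\xi$ afterwards. There are three outcomes.

1. *Hit:* $y$ was visited. She follows a simple random walk from then on.
2. *Far miss:* $y^-$ was not visited. She starts a new round.
3. *Near miss:* $y^-$ was visited but $y$ was not. She sorts $V$ by decreasing posterior probability of being the goal, given all maps, paths and outcomes so far. She cuts this list into consecutive blocks of size $J^2$, the last possibly smaller. She steers to each vertex of the block containing $D$ in order, and then follows a simple random walk.

### 5.1 Interpretation

The gaps of length $2L$ make the attack's lists predictable. To enter $U_j$, a vertex must be approached well after it entered $U_{j+1}$. By then, the noise limits how often any strategy can be near the known list.

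At critical noise, steering towards $y$ and steering towards $\xi$ have a likelihood ratio that cancels the prior $\nu(y)$ once $y$ is reached. All visited vertices in the support of $\nu$ then have equal posterior weight, including those reached through noise. This is the flat posterior that water-filling seeks. Near misses need separate treatment because a later hit could expose them.

## 6 Discussion

Theorem 1 shows that no design of multi-step goal attempts can preserve the $1/w$ law throughout the feasible range on random regular graphs at high noise. Theorem 2 shows that the law survives at the threshold itself, for a wide range of budgets.

We have not determined leading constants. The range in Theorem 2 is not optimized, and we make no claim that its posterior can be computed efficiently. It would be interesting to find the trade-off when $\varepsilon\downarrow\varepsilon_c$ as $n$ grows, since the logarithmic advantage over block strategies should disappear in that window.

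## 7 Proof Overview

Section 8 proves the upper bounds and Section 9 the lower bounds. Both use the following tools, which are proved in the appendix.

**Definition 3 (Family $\mathcal G_n$).** A $d$-regular graph on $n$ vertices belongs to $\mathcal G_n$ if it satisfies the following conditions.

- **(G1)** $\operatorname{ex}(U)\le C_0|U|/\log(n/|U|)$ for $\emptyset\ne U\subsetneq V$.
- **(G2)** $\operatorname{ex}(B_j(U))\le C_0(j|U|+|U|^2b^{2j}/n)$ for $U\neq\emptyset$ and $j\ge1$.
- **(G3)** $\operatorname{ex}(B_R(v))\le0$ for every $v$. All but at most $\sqrt n$ vertices $v$ are *tree-like*, meaning that $B_R(v)$ induces a tree.
- **(G4)** $|B_1(U)|\ge(1+1/C_0)|U|$ for $|U|\le n/2$.
- **(G5)** For $t\ge t_0$, a non-backtracking random walk continued for $t$ steps from any directed edge ends at each vertex with probability within $n^{-2}$ of $1/n$.

**Lemma 1.** *If $C_0=C_0(d)$ is large enough, a random $d$-regular graph belongs to $\mathcal G_n$ with probability tending to one.*

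From now on, fix $G\in\mathcal G_n$. By (G4), its diameter is $O(\log n)$.

A *steered walk* is a nearest-neighbor process, adapted to some filtration, that moves to each neighbor with conditional probability at least $\varepsilon/d$. Each neighbor then has probability at most $p$. The agent's trajectory is a steered walk, and it remains one given $D$ and the past at a stopping time. The *drift* of a function $f$ is the conditional expectation of $f(X_{t+1})-f(X_t)$.

Relative to a set $H$, the *level* of a vertex is its distance from $H$. A vertex at level $j\ge1$ is *regular* if it has exactly one neighbor at a level at most $j$. Otherwise it is *irregular*.

**Lemma 2.** *There is $c_1=c_1(d)>0$ with the following property. If $|S|=m\ge1$ and $r$ is an integer with $1\le r\le c_1\log(n/m)$, then some $H\supseteq S$ satisfies:*

- *$|H|\le5rm$;*
- *all vertices at levels $1,\dots,r$ are regular;*
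- *the set $S'$ of vertices of $S$ with a neighbor outside $H$ has size at least $m/6$.*

**Lemma 3.** *Let $\varepsilon\in(\varepsilon_c,1)$, and consider any steered walk and any vertex $v$.*

*(a) The expected number of visits to $v$ during $[0,3L]$ is at most $C$.*

*(b) If $0\le k'<k\le R/2$ and $\operatorname{dist}(X_0,v)\ge k$, the walk enters $B_{k'}(v)$ by time $2L$ with probability at most $C\lambda^{k'-k}$.*

**Proposition 2.** *Let $\varepsilon\in(\varepsilon_c,1)$ and $\emptyset\ne S\subseteq V$. The following hold from any initial vertex.*

*(a) Every steered walk makes at most $CL(|S|/n)^\alpha$ expected visits to $S$ during $[L,2L]$.*

*(b) A walk that is steered along a shortest path to $S$ whenever it is outside $S$ makes at least $cL(|S|/n)^\alpha$ expected visits to $S$ during $[0,3L]$.*

## 8 Proofs of Upper Bounds

### 8.1 Upper Bound in Theorem 1

We first bound the time needed to visit all of a set $S$ of size at most $m$. Divide the times $t\ge1$ into rounds of $3L+1$ consecutive times. In each round, steer towards the vertices of $S$ not visited in earlier rounds. Let $M_i$ be the number of these vertices after $i$ rounds.

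By Lemma 3(a), applied at the first visit, the expected number of visits to a vertex in a round is at most $C$ times the probability of visiting it. Proposition 2(b) therefore gives

$$\mathbb E(M_i-M_{i+1}\mid\text{past})\ge cL(M_i/n)^\alpha.$$

On $\{M_i>0\}$, concavity gives $M_i^{1-\alpha}-M_{i+1}^{1-\alpha}\ge(1-\alpha)M_i^{-\alpha}(M_i-M_{i+1})$. Thus $M_i^{1-\alpha}$ decreases in expectation by at least $cLn^{-\alpha}$ per round until it vanishes. The expected covering time is at most $C_2n^\alpha m^{1-\alpha}$, for a constant $C_2\ge1$.

Set $m=\lfloor(w/(C_2n^\alpha))^{1/(1-\alpha)}\rfloor\le n$. If $m=0$, the bound follows from $\mathcal Q\le1$. Otherwise, partition $V$ into $\lceil n/m\rceil$ blocks of size at most $m$, and cover the block containing $D$. The delay is at most $w$ and the risk is at most $2/m$. ∎

### 8.2 Upper Bound in Theorem 2

We show that, for $\log^4n\le J\le n^{1/80}$, Tree Water-Filling has delay at most $C_3J^2$ and risk at most $C/J^2$, where $C_3\ge1$ is a constant. Taking $J=\lfloor\sqrt{w/C_3}\rfloor$ then proves the upper bound in part (a).

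Given $y^-$, a sample $y$ from $\nu$ is uniform among the descendants of $y^-$ at depth $t_0$. Hence (G5) gives, for every $\phi$ and $v$,

$$\big|\nu(\phi(y)=v\mid y^-)-1/n\big|\le n^{-2}.\tag{2}$$

In particular, the strategy is well defined.

**Step 1: Delay.** At critical noise, the chosen neighbor has probability $1/2$ and each other neighbor has probability $1/(2b)$. The distance to $y$ is thus a simple random walk until it hits zero. Each round is a hit with probability at least $1/2$, so there are at most two rounds in expectation.

A near miss requires the minimum of this walk over $N$ steps to lie in $\{1,\dots,t_0\}$. By the reflection principle, each value has probability $O(N^{-1/2})$. A near miss therefore ever occurs with probability at most $Ct_0/J$.

Let $\Delta$ be the diameter of $G$. When the agent steers towards a vertex at distance $j\ge1$, the function $j(2\Delta+1-j)$ has drift at most $-1$. She thus reaches any given vertex in expected time $O(\log^2n)$. The delay is at most

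$$2N+C(t_0/J)J^2\log^2n\le C_3J^2.$$

**Step 2: A change of measure.** Let $P_y$ be the law of the lifted path $z=(z_0,\dots,z_N)$ in a round with target $y$. Let $P_\xi$ be its law if the agent steers towards $\xi$ throughout.

For $x\in\mathbb T$, let $i_y(x)$ be the distance from $y$ to the point of the ray $[y,\xi)$ nearest to $x$. Then $i_y(o)=g$, the distance from $y$ to the fixed ray. Put $m_z(y)=1$ if $z$ visits $y$, and $m_z(y)=b^{-i_y(z_N)}$ otherwise.

Before $y$ is reached, the two transition rules differ only on steps along $[y,\xi)$. A step along this ray towards $y$ has likelihood ratio $b$ and decreases $i_y$ by one. The opposite step has ratio $1/b$ and increases $i_y$ by one. All other steps have ratio one and preserve $i_y$. Hence $P_y(z)=b^gm_z(y)P_\xi(z)$. Since $\nu(y)=1/(J^2(b-1)b^{g-1})$, we obtain

$$\nu(y)P_y(z)\le2J^{-2}m_z(y)P_\xi(z).\tag{3}$$

**Step 3: Projection to $G$.** In this step, sums run over the support of $\nu$. Put $M_{\phi,z}(v)=\sum_{y:\phi(y)=v}m_z(y)$. We claim that, for every fixed $z$ and $\phi(o)$, a uniform covering map satisfies

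$$\mathbb E_\phi\max_vM_{\phi,z}(v)\le C.\tag{4}$$

First, $\sum_ym_z(y)\le CJ^4$. Indeed, visited vertices contribute at most $N+1$. For an unvisited $y$, the point $x$ defining $i=i_y(z_N)$ lies on $[z_N,\xi)$, and $\operatorname{dist}(z_N,x)+i\le N+4J$. Each pair $(x,i)$ accounts for at most $b^i$ vertices, each of weight $b^{-i}$.

Second, $\mathbb P(\phi(y)=\phi(y'))\le Cn^{-1/10}$ for distinct $y,y'$ in the support. By (G3) and (G5), a vertex at depth greater than $t_0$ has a tree-like image except with probability at most $2n^{-1/2}$. If $\operatorname{dist}(y,y')\le R$ and $\phi(y)$ is tree-like, the two images differ.

If $\operatorname{dist}(y,y')>R$, assume that $y'$ is at least as deep as $y$. Let $u$ be the ancestor of $y'$ at distance $\lfloor R/2\rfloor$. Then $u$ has depth greater than $t_0$, and $y$ lies outside its subtree. Condition on $\phi$ outside the strict descendants of $u$. If $\phi(u)$ is tree-like, then $\phi(y')$ is uniform on $b^{\lfloor R/2\rfloor}\ge cn^{1/10}$ vertices. This proves the second estimate.

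Finally, let $W$ be the sum of $m_z(y)m_z(y')$ over ordered pairs $y\ne y'$ with the same image. Since $m_z\le1$, every $v$ satisfies $M_{\phi,z}(v)^2\le M_{\phi,z}(v)+W$, and so $M_{\phi,z}(v)\le1+W$. The two estimates give $\mathbb EW\le CJ^8n^{-1/10}\le C$, proving (4).

**Step 4: Risk.** Give the adversary the record $\Gamma$ of all maps, lifted paths and outcomes. After a hit, the remaining trajectory reveals nothing more. After a near miss, tell him the block as well. The largest posterior weight in each block after the first is at most the average weight in the preceding block. Therefore

$$\text{risk}\le\mathbb E\max_v\mathbb P(D=v\mid\Gamma)+J^{-2}.\tag{5}$$

Let $F(z)$ be the sum of $\nu(y)P_y(z)$ over those $y$ for which $z$ is a far miss. It does not depend on $\phi$, and $\sum_zF(z)\le1/2$. For a far miss, $P_y(z)$ depends on $y$ only through $y^-$. By (2), given $D=v$ and $\phi$, the probability of a far miss with path $z$ is at most

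$$\frac{1+1/n}{1-1/n}F(z)\le\tfrac43F(z).$$

By (2) and (3), the probability of path $z$ with either of the other outcomes is at most $4nJ^{-2}M_{\phi,z}(v)P_\xi(z)$.

For a record with $k$ rounds, multiply these bounds by the prior $1/n$ and maximize over $v$. Then sum over paths and integrate over maps, starting with the last round. The law of each map depends only on the position at the start of its round. Using (4) and allowing for the two final outcomes, we get

$$\mathbb E\max_v\mathbb P(D=v\mid\Gamma)\le\sum_{k\ge1}2\,(2/3)^{k-1}\cdot4CJ^{-2}.$$

Together with (5), this bounds the risk by $O(J^{-2})$. ∎

### 8.3 Upper Bound in Proposition 1

Here $p>1/2$, so a vertex at distance $k$ can be reached in expected time at most $k/(2p-1)$. Cut a depth-first tour of a spanning tree into at most $\lceil2n/m\rceil$ segments of at most $m$ steps. Assign each vertex to one segment containing it.

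The agent steers to the start of her goal's segment and then to its successive vertices. This block strategy has delay $O(\log n+m)$ and risk at most $3/m$. Take $m=\lfloor cw\rfloor$. ∎

## 9 Proofs of Lower Bounds

The bound $1/(2w+1)$ in Theorem 2(a) and Proposition 1 is the general bound recalled in Section 4.

### 9.1 Lower Bound in Theorem 1

Fix any agent strategy with $\mathbb E(T)\le w$.

**Step 1: The goal is usually on the list.** Since $k_h=O((\log\log n)^2)$, we have $k_h\le R/2$ and $\mathbb P(D\in B_{k_h}(x_0))=o(1)$. Outside this event, for each $i<h$, the walk is at distance at least $k_{i+1}$ from $D$ at time $\tau_{i+1}(D)$.

Apply Lemma 3(b) at these stopping times. The probability that some gap condition fails for $D$ is at most

$$o(1)+C\sum_{i\ge0}\lambda^{-(i+1+a)}\le\tfrac14,$$

provided $a$ is large. Markov's inequality gives $\mathbb P(\tau_0(D)>4w)\le1/4$. Hence

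$$\mathbb P(D\in U_0)\ge\tfrac12.\tag{6}$$

**Step 2: The list is short.** The lists are nested, with $U_h=V$. Fix $j<h$, and put

$$U_{j+1}(s)=\{v\in U_{j+1}:\tau_{j+1}(v)\le s\}.$$

This set is determined by $X_0,\dots,X_s$.

Take $v\in U_j$ and let $t=\tau_j(v)$. Let $s$ be the multiple of $L$ with $s+L\le t<s+2L$. The gap condition gives $s>t-2L\ge\tau_{j+1}(v)$. Therefore $v\in U_{j+1}(s)$, and

$$X_t\in B_{k_j}(U_{j+1}(s)).$$

A given time $t$ arises from at most $3b^{k_j}$ vertices $v$, and $s$ takes at most $4w/L$ values. Apply Proposition 2(a) conditionally at each such $s$, and then use Jensen's inequality:

$$\mathbb E|U_j|\le3b^{k_j}\cdot\frac{4w}{L}\cdot CL\ \mathbb E\Big[\Big(\frac{3b^{k_j}|U_{j+1}|}{n}\Big)^\alpha\Big]\le\theta\,b^{2k_j}\big(\mathbb E|U_{j+1}|\big)^\alpha,$$

where $\theta=\max\{1,Cwn^{-\alpha}\}$. Iterating from $|U_h|=n$ yields

$$\mathbb E|U_0|\le\theta^{1/(1-\alpha)}\ b^{\,2\sum_{j\ge0}k_j\alpha^j}\ n^{\alpha^h}\le C\theta^{1/(1-\alpha)}.\tag{7}$$

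Here the series converges because $k_j=O(j^2)$, and $n^{\alpha^h}\le e$ by the choice of $h$.

**Step 3: The guess.** By the Cauchy–Schwarz inequality, (6) and (7),

$$\mathbb P(\hat D=D)\ge\mathbb E\big[|U_0|^{-1};\,D\in U_0\big]\ge\frac{\mathbb P(D\in U_0)^2}{\mathbb E|U_0|}\ge c\,\theta^{-1/(1-\alpha)}.$$

This proves Theorem 1. ∎

The same recursion holds with $\theta=Cwn^{-\alpha}$ when this number is less than one, and then gives $\mathbb E|U_0|\le C\theta$. By (6), every feasible budget satisfies $w\ge cn^\alpha$. Together with Section 8.1, this shows that the least possible delay has order $n^\alpha$, as stated in (1).

### 9.2 Lower Bound in Theorem 2(b)

Fix any steered walk and a set $S$ of size $m\in[\log^2n,\sqrt n]$. Take $H$ and $S'$ from Lemma 2 with $r=\lfloor\frac12c_1\log n\rfloor$. Let

$$f(x)=\big(\max\{r-\operatorname{dist}(x,H),0\}\big)^2.$$

Since $p=1/2$, its drift is at most $1$ at levels $1,\dots,r$. The drift is at most $0$ elsewhere, and at most $-\varepsilon r/d$ on $S'$.

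Let $\sigma$ be the first time at which at least half of $S'$ has been visited. If $\mathbb E\sigma<\infty$, summing the drifts through time $\sigma$ gives

$$-r^2\le\mathbb E\sigma+1-\frac{\varepsilon r}{d}\cdot\frac m{12}.$$

Thus $\mathbb E\sigma\ge cm\log n$ in all cases. At least $m/12$ vertices of $S$ are not visited before $\sigma$. The expected hitting time, averaged over $S$, is therefore at least $c_2m\log n$ for a constant $c_2>0$. Averaging over subsets gives the same bound for any set of size at least $m$.

Now take $m=\lceil2w/(c_2\log n)\rceil$, which lies in the required range. In a block strategy, given the block, $D$ is uniform on it and independent of the trajectory. Every block of size at least $m$ thus has conditional delay at least $2w$. Such blocks contain at most half of the vertices, so there are at least $n/(2m)$ blocks. ∎

## Appendix A: Proofs

### A.1 Proof of Lemma 1

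We use two known facts, each valid with high probability for fixed $d\ge3$. First, every set $U$ with $|U|\le n/2$ has at least $c|U|$ outgoing edges (Bollobás, 1988). This gives (G4). Second, the non-backtracking walk on directed edges has worst-case total variation mixing time $O(\log n)$ (Lubetzky and Sly, 2010). By submultiplicativity, its distance from uniform is at most $n^{-2}$ after $O(\log^2n)$ steps. This gives (G5).

For the other properties we use the configuration model, which is simple with probability bounded away from zero. Write $u=|U|$.

*(G1).* For $u>n/4$, the bound follows from $\operatorname{ex}(U)\le du/2$. Otherwise, expose the at most $du$ pairings at $U$. Each stays inside $U$ with conditional probability at most $2u/n$. The expected number of sets of size $u$ with $\operatorname{ex}(U)\ge x$ is thus at most

$$(en/u)^u\,2^{du}(2u/n)^{u+x}\le(2^{d+1}e)^u(u/n)^{x/2}.$$

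Take the least integer $x>C_0u/\log(n/u)$. The last factor is at most $(u/n)^{1/4}e^{-C_0u/4}$, so the sum over $u$ tends to zero for large $C_0$.

*(G2).* Put $A=3dub^j$. If $A>n/4$, the bound follows from $\operatorname{ex}\le dn/2\le8dA^2/n$. Otherwise, expose the at most $A$ pairings at $B_j(U)$ in breadth-first order. Call a pairing a *collision* if it leads to an already discovered vertex. Each pairing is a collision with conditional probability at most $4A/n$, and there are at least $\operatorname{ex}(B_j(U))+u$ collisions.

The probability of at least $x$ collisions is at most $y^{-x}$, where $y=nx/(4eA^2)$. Take $x=\lceil C(ju+A^2/n)\rceil$ with $C$ large. Then $y\ge e$ and $y\ge(n/u)b^{-2j}$, so

$$y^x\ge(n/u)^{4u}b^{-8ju}e^{x-4u}\ge(n/u)^{4u}e^j.$$

A union bound over $j$ and $U$ gives failure probability at most $\sum_{u\le n/4}(e(u/n)^3)^u=o(1)$.

*(G3).* Use the same exposure with $u=1$ and $j=R$. At least one collision has probability $O(n^{-3/5})$, and at least two have probability $O(n^{-6/5})$. Markov's inequality and a union bound give the two assertions. ∎

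### A.2 Proof of Lemma 2

Relative to a set $H$, give each vertex outside $H$ a *parent* one level below it.

Start with $H=S$. Suppose that some $x$ at level $j\le r$ is irregular. It has a neighbor $x'$, other than its parent, at a level at most $j$. Add $x$, $x'$ and their chains of parents to $H$. Recompute the levels and repeat.

Each step adds at most $2r$ vertices, and each added vertex has at least two neighbors in the new set. Every added vertex brings its parent edge, and the edge $xx'$ is additional. Hence $\operatorname{ex}(H)$ increases by at least one.

After $i\le2m$ steps, we have $|H|\le5rm$ and $\operatorname{ex}(H)\ge i-m$. For small $c_1$, we also have $\log(n/(5rm))\ge\frac12\log(n/m)$, so (G1) gives

$$\operatorname{ex}(H)\le10C_0c_1m\le m/4.$$

The process therefore stops before step $2m$. At that point,

$$\sum_{x\in S}\deg_H(x)\le2e(H)-2(|H|-m)=2\operatorname{ex}(H)+2m\le5m/2.$$

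At most $5m/6$ vertices of $S$ can have all their $d\ge3$ neighbors in $H$. ∎

We will also use the following count. Let $I_j$ be the set of irregular vertices at level $j$. Each is an endpoint of a non-parent edge inside $B_j(H)$, and there are $\operatorname{ex}(B_j(H))+|H|$ such edges. Thus

$$|I_j|\le2\big(\operatorname{ex}(B_j(H))+|H|\big).\tag{8}$$

### A.3 Proof of Lemma 3

Take levels relative to $\{v\}$. By (G3), there is at most one non-parent edge in $B_R(v)$. All irregular vertices in this ball therefore lie at a single level $j^*\ge1$, and each has $d-2\ge1$ neighbors at the next level. Put $j^*=R$ if there are none. Define

$$\delta_i=\begin{cases}\lambda^{-i},&i\le j^*,\\ (d/\varepsilon)\lambda^{1-i},&i>j^*,\end{cases}\qquad f(x)=\sum_{i>\min\{\operatorname{dist}(x,v),R\}}\delta_i.$$

At level $j\le R$, the value of $f$ has order $\lambda^{-j}$. Its drift satisfies the following bounds.

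- At a regular vertex of level $1\le j<R$, it is at most $p\delta_j-(1-p)\delta_{j+1}\le0$.
- At an irregular vertex of level $j<R$, it is at most $\delta_j-(\varepsilon/d)\delta_{j+1}=0$.
- At $v$, it equals $-1/\lambda$.
- At levels $R$ and above, it is at most $C\lambda^{-R}$.

For large $n$, we have $L\lambda^{-R}\le\lambda^{-R/2}$. Summing the drifts over $[0,3L]$ proves (a). For (b), stop at time $2L$ or on entering $B_{k'}(v)$, whichever comes first. This gives

$$c\lambda^{-k'}\,\mathbb P(\text{entry by time }2L)\le C\lambda^{-k}+CL\lambda^{-R}\le C\lambda^{-k}.\qquad∎$$

### A.4 Proof of Proposition 2

Fix a steered walk and put $\ell=\log^2n$. For $0\le t\le3L$, let

$$\omega_t=Z^{-1}\exp\big(-\operatorname{dist}(t,[L,2L])/\ell\big),$$

where $Z\in[L,4L]$ makes the weights sum to one. Define the probability measure $\pi(x)=\sum_t\omega_t\mathbb P(X_t=x)$.

We have $\omega_0=\omega_{3L}\le1/n$ and $|\omega_t-\omega_{t-1}|\le2\omega_t/\ell$. Summation by parts gives, for every $f:V\to[0,1]$,

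$$\Big|\sum_t\omega_t\,\mathbb E\big[f(X_{t+1})-f(X_t)\big]\Big|\le\frac1n+\frac{2\pi(f)}{\ell}.\tag{9}$$

**Part (a).** Since $\omega_t\ge1/(4L)$ on $[L,2L]$, it suffices to prove

$$\pi(U)\le C(|U|/n)^\alpha\quad\text{for all }U\subseteq V.\tag{10}$$

Let $S$ maximize $\pi(S)/|S|^\alpha$ over nonempty sets, and put $m=|S|$. We need only prove (10) for $S$. Maximality gives

$$\pi(U)\le(|U|/m)^\alpha\pi(S)\quad\text{for all }U.\tag{11}$$

Taking $U=S\setminus\{x\}$ shows that $\pi(x)\ge\alpha\pi(S)/m$ for every $x\in S$.

Let $r$ be a large integer constant, chosen below. We may assume that $m/n$ is smaller than any prescribed constant depending on $r$, since otherwise (10) is trivial. Take $H$ and $S'$ from Lemma 2. Then $\pi(S')\ge\alpha\pi(S)/6$.

Let $k$ be the largest integer with $|H|b^{k+r}\le n$. We may assume $k>r$. Put

$$f(x)=\lambda^{-\min\{\operatorname{dist}(x,H),k\}},\qquad\kappa=(\varepsilon/d)(1-1/\lambda).$$

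The drift of $f$ is nonpositive on $H$ and at most $-\kappa$ on $S'$. It is nonpositive at regular vertices below level $k$, because $p\lambda+(1-p)/\lambda=1$. It is at most $\lambda^{1-j}$ on $I_j$ for $j<k$, and at most $\lambda^{1-k}$ at levels $k$ and above. Therefore (9) gives

$$\frac{\kappa\alpha}{6}\pi(S)\le\sum_{r<j<k}\lambda^{1-j}\pi(I_j)+\lambda^{1-k}+\frac1n+\frac{2\pi(f)}\ell.\tag{12}$$

By (8) and (G2), $|I_j|\le Crm(j+b^{2j-k-r})$. Using (11) and $b^\alpha=\lambda$, we get

$$\lambda^{-j}\pi(I_j)\le\Big(\frac{|I_j|}{mb^j}\Big)^\alpha\pi(S)\le Cr\big(j\lambda^{-j}+\lambda^{j-k-r}\big)\pi(S).$$

The sum in (12) is thus at most $Cr^2\lambda^{-r}\pi(S)$, with $C$ independent of $r$. Fix $r$ so that this is at most $\kappa\alpha\pi(S)/24$.

Again by (11),

$$\pi(f)\le\sum_{j<k}\lambda^{-j}\pi(B_j(H))+\lambda^{-k}\le k(15r)^\alpha\pi(S)+\lambda^{-k}.$$

Since $k/\ell\to0$, the terms involving $\pi(S)$ can be absorbed into the left side of (12). Hence $\pi(S)\le C(\lambda^{-k}+1/n)$. The choice of $k$ gives $\lambda^{-k}\le\lambda^{r+1}(5rm/n)^\alpha$, which proves (10).

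**Part (b).** Now let $S$ be the given set, with $|S|=m$. We first show that, for each fixed $\eta>0$, there is a nonnegative integer $k$ such that

$$k\le\log_b(n/m)+O_\eta(1)\qquad\text{and}\qquad|V\setminus B_k(S)|\le\eta n.\tag{13}$$

Every $U$ satisfies $d|U|\le e(U)+e(B_1(U))$. Equivalently,

$$|B_1(U)|\ge b|U|-\operatorname{ex}(U)-\operatorname{ex}(B_1(U)).$$

Writing $x_j=\max\{\operatorname{ex}(B_j(S)),0\}$ and iterating, we obtain

$$b^{-i}|B_i(S)|\ge m-2\sum_{j=0}^ix_jb^{-j}.$$

Let $\delta>0$ be small. If $m\le\delta n$, take the largest $i$ with $mb^i\le\delta n$. For any integer $r\ge1$, use (G1) for $j\le r$ and (G2) for $j>r$:

$$\sum_{j=0}^ix_jb^{-j}\le C_0m\Big(\frac{3(r+1)}{\log(1/(3\delta))}+\sum_{j>r}jb^{-j}+2\delta\Big).$$

Choose $r$ large and then $\delta$ small, so that this is at most $m/4$. Then $|B_i(S)|\ge\delta n/(2b)$. If $m>\delta n$, the same conclusion holds with $i=0$.

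By (G4), a bounded number of further steps enlarges the ball beyond $n/2$ vertices. After that, its complement shrinks by a factor of at least $1+1/C_0$ per step, because $B_1(V\setminus B_{j+1}(S))\subseteq V\setminus B_j(S)$. This proves (13).

Consider the walk steered towards $S$. By (10), we can fix $\eta$ so that $\pi(B_k(S))\ge1/2$. Put

$$\delta_i=\max\{\lambda^{-i}-\lambda^{-k-1},0\},\qquad f(x)=(\lambda-1)\sum_{i>\operatorname{dist}(x,S)}\delta_i.$$

Then $0\le f(x)\le\lambda^{-\operatorname{dist}(x,S)}$, and $f$ vanishes outside $B_k(S)$. At distance $1\le j\le k$ from $S$, the drift is at least

$$(\lambda-1)\big(p\delta_j-(1-p)\delta_{j+1}\big)=(\lambda-1)(1-2p)\lambda^{-k-1}=:\gamma.$$

By (13), $c(m/n)^\alpha\le\gamma\le1$. The drift is nonnegative outside $B_k(S)$ and at least $-1$ on $S$. Thus (9) gives

$$\frac\gamma2-2\pi(S)\le\frac1n+\frac{2\pi(f)}\ell.$$

By (10), $\pi(f)\le\sum_{j\le k}\lambda^{-j}\pi(B_j(S))\le C(m/n)^\alpha\log n$. The right side above is therefore $o((m/n)^\alpha)$, uniformly in $S$. Hence $\pi(S)\ge c(m/n)^\alpha$. Since $\omega_t\le1/L$ for every $t$, part (b) follows. ∎
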